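# Global Convergence under Weak Smoothness and a Threshold for Linear Convergence of the Smoothing and Scaling Fletcher-Reeves Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze, without modifying it, the smoothing and scaling Fletcher-Reeves method of Narushima and Yabe for nonsmooth equations. Their convergence theorem requires the gradient of the merit function to be Lipschitz continuous up to smoothing parameter $t=0$. Under weaker forms of their boundedness and nonsingularity assumptions, we show that extra smoothness is needed only near points with $t>0$ at which the $t$-derivative of the merit function vanishes. There, a Hölder exponent larger than $1/2$ suffices, except on the switching set of the method, where we keep Lipschitz continuity. For a unique solution satisfying a local regularity condition, the error is $O(1/\log k)$. It decreases R-linearly if the unit step is eventually rejected and $\delta\Lambda>1$, where $\delta$ is the Armijo parameter and $\Lambda$ is a local constant of the problem. For $\delta>1/2$ and smoothing functions with uniformly nonsingular Jacobians and standard derivative bounds, both conditions can be enforced by rescaling the equation. Counterexamples show that continuous differentiability alone does not give convergence, that the threshold $1$ is exact, and that the condition on unit steps cannot be omitted.

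**Key words:** *system of nonsmooth equations, smoothing method, Fletcher-Reeves method, global convergence, linear convergence*

**Mathematics Subject Classification:** *90C30, 90C06, 65H10*

## 1 Introduction

This paper is concerned with the system
$$F(x)=0,\qquad F:\mathbf R^n\to\mathbf R^n, \tag{1.1}$$
where $F$ is continuous and has a zero, but may be neither differentiable nor monotone. Complementarity problems and variational inequalities lead to such systems [6]. Smoothing Newton methods [15] solve a linear system at every iteration, which motivates matrix-free methods for large $n$. Both kinds of method rest on the following notion.

**Definition 1.1.** We call $\tilde F:\mathbf R\times\mathbf R^n\to\mathbf R^n$ a smoothing function of $F$ if it is continuously differentiable for $t>0$ and $\tilde F(t,x)\to\tilde F(0,x)=F(x)$ as $t\to+0$ for every $x$.

With $v=(t,x)$, the associated merit function is
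$$\Psi(v)=\tfrac12\{t^2+\|\tilde F(v)\|^2\}.$$

Narushima [10] and Narushima, Ootani and Yabe [11] minimized $\Psi$ by Polak-Ribière-Polyak (PRP) type conjugate gradient (CG) methods. Narushima and Yabe [12] adapted the scaling Fletcher-Reeves (FR) method of Zhang, Zhou and Li [17] and obtained the smoothing and scaling FR (SSFR) method. They proved its global convergence, and observed an apparently linear rate in experiments.

The theorem in [12] gives no rate. It also assumes that $\nabla\Psi$ is Lipschitz continuous around a level set that reaches $t=0$, which excludes very simple problems. For $F(x)=(x_1+|x_2|,-x_2)$, for instance, $\Psi(0,\cdot)$ is nondifferentiable at points arbitrarily close to the solution.

Related work does not settle these two issues. The smoothing CG methods of Chen and Zhou [1] and of Chen and Du [2] have Clarke stationary accumulation points. The recent complexity bound of Zhao [18] for minimax problems holds for a fixed smoothing parameter. Li and Bian [9] proved local linear convergence of a smoothing Anderson method, but for contractive fixed point problems. In smooth optimization, Li and Zhou [8] proved a local linear rate for a PRP type method. Li, Ni and Zhang [7] dispensed with Lipschitz continuity by truncating the CG parameter so that an angle condition holds. Unrestarted FR directions have no such safeguard and can remain almost orthogonal to the gradient [14]; see also the worst-case analysis in [4].

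We prove the following results for the SSFR method as it stands.

1. **Global convergence (Theorem 4.2).** Under weaker boundedness and nonsingularity assumptions than in [12], smoothness beyond Definition 1.1 is needed only near points with $t>0$ and $\nabla_t\Psi=0$. There, Hölder continuity of $\nabla\Psi$ with an exponent larger than $1/2$ suffices, except where the method switches between its two scaling formulas. At those points we keep Lipschitz continuity.
2. **Rates (Theorem 5.3).** For a unique solution satisfying a local regularity condition, the error is $O(1/\log k)$. It is R-linear if the unit step is eventually rejected and $\delta\Lambda>1$, where $\delta$ is the Armijo parameter and $\Lambda$ is defined in (5.1). Corollary 5.4 gives sufficient conditions on the data, which for $\delta>1/2$ can be met by rescaling. No monotonicity, contractivity or semismoothness is assumed.
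3. **Sharpness (Section 6).** Convergence can fail for a $C^1$ smoothing function. For a small initial smoothing parameter, linear convergence can fail whenever $\delta\Lambda\le1$. If $\delta<1/2$, it can also fail for arbitrarily large $\Lambda$.

To our knowledge, these are the first rates for the SSFR method. The key observation is that $\nabla_t\Psi$ damps the memory of the FR direction. Where this damping is absent, we estimate the direction by the length of the path rather than by the number of iterations. The tool for this is Young's inequality [16], which is also why the exponent $1/2$ appears; compare its role for isometric embeddings in [5].

Section 2 recalls the method and the known theorem, and Section 3 collects basic estimates. Sections 4 and 5 treat global convergence and rates. Section 6 contains the counterexamples.

## 2 Preliminaries

Norms are Euclidean, and $\nabla\tilde F$ denotes the transposed Jacobian. Fix $\bar t\in(0,1]$, $\bar\gamma,\eta,\delta\in(0,1)$ and $0<\sigma_{\min}\le\sigma_{\max}<1$. For $t>0$, put
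$$g=\nabla_x\Psi=\nabla_x\tilde F\,\tilde F,\qquad h=\nabla_t\Psi=t+\nabla_t\tilde F\,\tilde F,\qquad N=\|\nabla\Psi\|,\qquad E=\sqrt{2\Psi},$$
$$\tau=t-\bar t\bar\gamma\min\{1,\Psi\},\qquad w=(t-h)\tau,\qquad 
\zeta=\begin{cases}1,& w\le\eta\|g\|^2,\\ 1+w/\|g\|^2,&\text{otherwise.}\end{cases}$$
A subscript $k$ means evaluation at $v_k=(t_k,x_k)$. The search direction of [12] is $d_k=(-\tau_k,\tilde d_k)$, where $\tilde d_k=0$ if $g_k=0$, and otherwise
$$\tilde d_k=-(\zeta_k+g_k^Tq_{k-1})g_k+\|g_k\|^2q_{k-1}. \tag{2.1}$$
Here $q_{-1}=0$ and $q_k=\tilde d_k/N_k^2$. We write $D_k=-\nabla\Psi_k^Td_k$.

**Algorithm SSFR** ([12]).

**Step 0.** Choose $x_0$, and set $t_0=\bar t$ and $k=0$.

**Step 1.** Stop if $F(x_k)=0$. Otherwise compute $d_k$.

**Step 2.** Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\sigma_{\min},\sigma_{\max}]$ until
$$\Psi(v_k+\alpha d_k)\le\Psi_k-\delta\alpha D_k. \tag{2.2}$$
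Call the accepted value $\alpha_k$.

**Step 3.** Set $v_{k+1}=v_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

Step 2 covers both line searches of [12]. We assume throughout that the algorithm does not stop. Let
$$\mathcal L=\{v\mid \Psi(v)\le\Psi_0,\ 0\le t\le1\},\qquad \Omega=\{v\mid\tau(v)\ge0\};$$
the set $\Omega$ goes back to [15]. The known result is as follows.

**Theorem 2.1** ([12, Theorem 4.7]). *Assume:*

- *A1. $\|\tilde F(t,x)\|\to\infty$ as $\|x\|\to\infty$, for each $t>0$.*
- *A2. $\nabla\Psi$ is Lipschitz continuous in a neighborhood of $\mathcal L$.*
- *A3. $\nabla_x\tilde F$ is nonsingular at every $v\in\Omega$ with $t>0$.*

*Then $t_k\to0$, the sequence $\{v_k\}$ has an accumulation point, and the $x$-part of every accumulation point solves (1.1).*

In [12], A1 serves to assert that $\mathcal L$ is compact, and we regard this compactness as part of A1.

Below, $c$ and $C$ denote positive constants that are independent of the iteration index and may change from line to line.

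## 3 Properties of the Method

For $a>0$, let $K_a=\{v\in\mathcal L\cap\Omega\mid t\ge a\}$, which is a closed set. Define
$$\mathcal Z=\{v\in\mathcal L\cap\Omega\mid t>0,\ h(v)=0\},\qquad \mathcal S=\{v\in\mathcal Z\mid w(v)=\eta\|g(v)\|^2\}.$$

**Assumption 3.1.**

- B1. Each $K_a$ is bounded.
- B2. For each $a>0$, there is $\mu_a>0$ such that $\|g\|\ge\mu_a\|\tilde F\|$ on $K_a$.
- B3. $\nabla\Psi$ is Hölder continuous with some exponent $\nu>1/2$ near each point of $\mathcal Z$, and Lipschitz continuous near each point of $\mathcal S$.

Conditions A1–A3 imply B1–B3. Condition B2 allows singular Jacobians, and B3 holds whenever $\tilde F$ is $C^2$ for $t>0$. Assumption 3.1 is in force in Sections 3–5.

The first lemma is essentially in [10, 12]. We include the proof because our assumptions are weaker.

**Lemma 3.2.** *On each $K_a$, we have $N>0$ and $(1-\eta)\|g\|^2+t\tau>0$. The algorithm is well defined, $v_k\in\mathcal L\cap\Omega$, $0<t_{k+1}\le t_k$, and*
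$$D_k=\zeta_k\|g_k\|^2+h_k\tau_k\ge(1-\eta)\|g_k\|^2+t_k\tau_k. \tag{3.1}$$

*Proof.* If $v\in K_a$ and $g(v)=0$, then B2 gives $\tilde F(v)=0$. Hence $h=t$, $w=0$ and $\tau\ge t-t^2/2>0$. This proves the first assertion.

Let $v_k\in\mathcal L\cap\Omega$ and $t_k>0$. By (2.1), $g_k^T\tilde d_k=-\zeta_k\|g_k\|^2$. Since $h\tau=t\tau-w$, the definition of $\zeta$ gives (3.1). Thus $D_k>0$, Step 2 terminates, and $\Psi_{k+1}<\Psi_k$. Finally, $t_{k+1}$ lies between $\bar t\bar\gamma\min\{1,\Psi_k\}>0$ and $t_k$, so $v_{k+1}\in\mathcal L\cap\Omega$. □

Next we write the direction by means of a projection, as Cheng [3] did for a PRP type method. Put
$$\rho_k=\|g_k\|^2/N_k^2=1-h_k^2/N_k^2\in[0,1].$$
Inequality (3.3) below is a form of the norm estimate in [12, 17] that retains this damping factor.

**Lemma 3.3.** *If $g_k\ne0$, then with $e_k=g_k/\|g_k\|$ and $\varphi_k=\zeta_k/\|g_k\|$,*
$$q_k=\rho_k\{(I-e_ke_k^T)q_{k-1}-\varphi_ke_k\}. \tag{3.2}$$
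*If $\|g_k\|\ge\mu\|\tilde F_k\|$ for some $\mu>0$, then*
$$\|q_k\|^2\le\rho_k^2\|q_{k-1}\|^2+N_k^{-4}\big(\|g_k\|+t_k\|\nabla_t\tilde F_k\|/\mu\big)^2. \tag{3.3}$$

*Proof.* Dividing (2.1) by $N_k^2$ gives (3.2). The two terms in braces are orthogonal, and $\rho_k\varphi_k=\zeta_k\|g_k\|/N_k^2$. Moreover,
$$\zeta_k\|g_k\|\le\|g_k\|+|w_k|/\|g_k\|,\qquad |w_k|\le t_k\|\nabla_t\tilde F_k\|\|\tilde F_k\|.$$
This gives (3.3), which is trivial when $g_k=0$. □

**Lemma 3.4.** *If $\nabla\Psi$ is $L$-Lipschitz on $\{v\mid t>0,\ \|v-v_k\|\le r\}$, then*
$$\alpha_k\ge\min\left\{1,\ \frac{\sigma_{\min}r}{\|d_k\|},\ \frac{2\sigma_{\min}(1-\delta)D_k}{L\|d_k\|^2}\right\}.$$

*Proof.* If $\alpha_k<1$, some $\alpha\le\alpha_k/\sigma_{\min}$ was rejected. Either $\alpha\|d_k\|>r$, or $-\delta\alpha D_k<-\alpha D_k+L\alpha^2\|d_k\|^2/2$. □

## 4 Global Convergence

We begin with a bound for the recursion (3.2) that does not depend on the number of steps.

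Fix $\nu\in(1/2,1]$ and $s_1<\dots<s_m$. For a scalar or vector sequence $a_1,\dots,a_m$, let
$$[a]=\max_{i<j}\frac{\|a_j-a_i\|}{(s_j-s_i)^\nu}.$$
Young's inequality [16], in discrete form, states that
$$\Big\|\sum_{l=i}^{j-1}a_{l'}(b_{l+1}-b_l)-a_i(b_j-b_i)\Big\|\le C_\nu[a][b](s_j-s_i)^{2\nu}. \tag{4.1}$$
Here either $l'=l$ throughout or $l'=l+1$ throughout, products of vectors are inner products, and $C_\nu=1+\sum_{p\ge1}(2/p)^{2\nu}$.

To see this for $l'=l$, note that among $p$ interior points there is one whose neighbors are at most $2(s_j-s_i)/p$ apart. Deleting it changes the sum by at most $[a][b](2(s_j-s_i)/p)^{2\nu}$, and we delete all interior points in turn. The sum for $l'=l+1$ differs from that for $l'=l$ by at most $[a][b](s_j-s_i)^{2\nu}$.

**Lemma 4.1.** *Given $\nu\in(1/2,1]$ and $C_0>0$, there are $r,C_1>0$ with the following property. Let $s_m-s_1\le r$, and let $q_0,\dots,q_m$ satisfy (3.2) with unit vectors $e_i$, numbers $\rho_i\in[0,1]$, and numbers $\varphi_i$ such that $|\varphi_i|,[e],[\varphi]\le C_0$. Then $\|q_m\|\le\|q_0\|+C_1$.*

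*Proof.* Choose $r$ so that $C_\nu C_0r^\nu\le1/4$. Take a unit vector $y_{m+1}$ with $y_{m+1}^Tq_m=\|q_m\|$, and define backwards
$$b_i=e_i^Ty_{i+1},\qquad y_i=y_{i+1}-b_ie_i\qquad(i=m,\dots,1).$$
Then $\|y_i\|\le1$, $y_i\perp e_i$, and $y_{i+1}^Tq_i=\rho_i(y_i^Tq_{i-1}-\varphi_ib_i)$. With $\pi_i=\rho_i\cdots\rho_m$, we obtain
$$\|q_m\|\le\|q_0\|+\Big|\sum_{i=1}^m\pi_i\varphi_ib_i\Big|\le\|q_0\|+\max_i\Big|\sum_{l=i}^m\varphi_lb_l\Big|. \tag{4.2}$$
The last step is summation by parts, using $0\le\pi_1\le\dots\le\pi_m\le1$.

Let $u_i=\sum_{l<i}b_l$. For $l<m$, we have
$$u_{l+1}-u_l=-y_{l+1}^T(e_{l+1}-e_l),\qquad y_{l+1}-y_l=e_l(u_{l+1}-u_l).$$
Applying (4.1) to these identities gives $[u]\le C_0+[y]/4$ and $[y]\le2[u]$. Both seminorms are finite, so $[u]\le2C_0$. One more application of (4.1) gives
$$\Big|\sum_{l=i}^{m-1}\varphi_lb_l\Big|\le2C_0(C_0+1/4)r^\nu.$$
Since $|\varphi_mb_m|\le C_0$, the assertion follows from (4.2). □

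We can now prove the extension of Theorem 2.1.

**Theorem 4.2.** *Under Assumption 3.1, $t_k\to0$ and $\Psi_k\to0$. If, in addition, $\mathcal L$ is compact and $\Psi$ is continuous on $\mathcal L$, then $\{v_k\}$ has an accumulation point, and every accumulation point has the form $(0,x^*)$ with $F(x^*)=0$.*

*Proof.* Since $v_k\in\Omega$, all assertions follow from $t_k\to0$. Suppose instead that $t_k\ge a>0$ for all $k$. Then the iterates lie in the compact set $K=K_a$. By Lemmas 3.2 and 3.3,
$$c\le N_k\le C,\qquad D_k\ge c,\qquad c\le\|d_k\|\le C(1+\|q_k\|),$$
$$\|q_k\|^2\le\rho_k^2\|q_{k-1}\|^2+C. \tag{4.3}$$
In particular, (2.2) gives $\sum_k\alpha_k<\infty$. Let $s_k=\sum_{l<k}\alpha_l\|d_l\|$, so that $\|v_j-v_i\|\le|s_j-s_i|$.

We claim that each $v\in K$ has constants $r_v,C_v>0$ such that
$$\|q_j\|\le\|q_{i-1}\|+C_v \tag{4.4}$$
whenever $v_i,\dots,v_j$ lie within distance $r_v$ of $v$ and $s_j-s_i\le r_v$.

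*The case $v\notin\mathcal Z$:* Near $v$, we have $\rho_l\le\rho$ for some $\rho<1$. By (4.3), $\|q_l\|\le\rho\|q_{l-1}\|+C$, and (4.4) follows.

*The case $v\in\mathcal Z\setminus\mathcal S$:* Here $g(v)\ne0$, because $N(v)>0$. Also, $\zeta$ is given by a single one of its two formulas near $v$. By B3, the functions $g/\|g\|$ and $\zeta/\|g\|$ are Hölder continuous near $v$ with an exponent larger than $1/2$. Lemma 4.1 gives (4.4).

*The case $v\in\mathcal S$:* Choose $r_v$ so that $\nabla\Psi$ is Lipschitz on the ball of radius $2r_v$ about $v$. Lemma 3.4 gives $s_{l+1}-s_l\ge c/(1+\|q_l\|)$, while (4.3) gives $\|q_l\|-\|q_{l-1}\|\le C/(1+\|q_l\|)$. Summing over $i\le l\le j$, we obtain $\|q_j\|-\|q_{i-1}\|\le C(s_j-s_i)+C$. This proves the claim.

By compactness, there are $r,C>0$ such that $\|q_j\|\le\|q_{i-1}\|+C$ whenever $i\le j$ and $s_j-s_i\le r$. Grouping the indices by the value of $\lfloor s_k/r\rfloor$ gives $\|q_k\|\le C(1+s_k)$. Consequently,
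$$1+s_{k+1}\le(1+s_k)(1+C\alpha_k).$$
Since $\sum_k\alpha_k<\infty$, the sequence $\{s_k\}$ is bounded, and hence so is $\{d_k\}$.

The gradient $\nabla\Psi$ is uniformly continuous on a compact neighborhood of $K$, and $D_k\ge c$. Hence there is $\bar\alpha>0$, independent of $k$, such that every $\alpha\le\bar\alpha$ satisfies (2.2). Then $\alpha_k\ge\min\{1,\sigma_{\min}\bar\alpha\}$, which contradicts $\sum_k\alpha_k<\infty$. □

**Remark 4.3.** The scaling FR method of [17] for minimizing a function $f$ corresponds to $\rho_k=\zeta_k=1$ and has no switching set. The same proof shows that, with the line search of Step 2, it satisfies $\liminf_k\|\nabla f(x_k)\|=0$ if the initial level set is bounded and $\nabla f$ is locally Hölder continuous with an exponent larger than $1/2$.

## 5 Rate of Convergence

The following conditions allow the curvature of $\tilde F$ to grow like $1/t$.

**Assumption 5.1.** Assumption 3.1 holds, $\mathcal L$ is compact, $\Psi$ is continuous on $\mathcal L$, and (1.1) has a unique solution $x^*$. Moreover, there are $\mu,M>0$ and $r\in(0,1)$ such that the following hold for all $v$ with $t>0$ near $v^*=(0,x^*)$.

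- C1. $\|\nabla\tilde F(v)\|\le M$, $\ \|g(v)\|\ge\mu\|\tilde F(v)\|$, and $\|x-x^*\|\le ME(v)$.
- C2. $\nabla\Psi$ is Lipschitz continuous with constant $ME(v)/t$ on the ball of radius $rt$ about $v$.

By Theorem 4.2, $v_k\to v^*$. By C1, both $\|x_k-x^*\|$ and $\|F(x_k)\|$ are $O(E_k)$.

Let $\Lambda$ be the supremum of all $\lambda\ge0$ for which there is $\varepsilon>0$ such that
$$\|g(v)\|^2\ge\lambda E(v)^2\quad\text{whenever}\quad t>0,\ \ \|v-v^*\|\le\varepsilon,\ \ \min\{t,|h(v)|\}\le\varepsilon E(v). \tag{5.1}$$
Thus $\Lambda$ measures the gradient only where the smoothing or the damping is weak. We measure the memory of the method by
$$X_k=1+E_k^2\|q_k\|^2.$$

**Lemma 5.2.** *Under Assumption 5.1, there is $C_1>0$ such that, for all large $k$,*
$$cE_k\le N_k\le CE_k,\qquad E_{k+1}^2\le(1-c\alpha_k)E_k^2, \tag{5.2}$$
$$X_k\le\rho_k^2X_{k-1}+C_1, \tag{5.3}$$
$$\frac{c\,t_k}{E_kX_k}\le\alpha_k\le\frac{C}{\sqrt{X_k}}. \tag{5.4}$$

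*Proof.* The bounds on $N_k$ follow from $\mu\|\tilde F_k\|\le\|g_k\|\le M\|\tilde F_k\|$ and $|h_k-t_k|\le M\|\tilde F_k\|$. By (3.1) and $\tau_k\ge t_k-\Psi_k$,
$$D_k\ge\big(\min\{1,(1-\eta)\mu^2\}-t_k/2\big)E_k^2\ge cE_k^2. \tag{5.5}$$
Together with (2.2), this completes (5.2). Multiplying (3.3) by $E_k^2$ and using $E_k\le E_{k-1}$ gives (5.3).

We have $\|d_k\|^2=\tau_k^2+N_k^4\|q_k\|^2\le CE_k^2X_k$. Lemma 3.4, C2 and $t_k\le E_k$ now give the lower bound in (5.4). For the upper bound, C1 gives
$$\alpha_kN_k^2\|q_k\|=\|x_{k+1}-x_k\|\le2ME_k.$$
Hence $\alpha_kE_k\|q_k\|\le C$, and $\alpha_k^2X_k\le C$ because $\alpha_k\le1$. □

**Theorem 5.3.** *Suppose that Assumption 5.1 holds.*

*(i) For every choice of the parameters, $E_k=O(1/\log k)$. If A2 also holds, then $E_k=O(k^{-p})$ for some $p>0$.*

*(ii) If $\delta\Lambda>1$ and $\alpha_k<1$ for all large $k$, then there is $\theta\in(0,1)$ such that $E_{k+1}\le\theta E_k$ for all large $k$. In particular, $x_k\to x^*$ and $F(x_k)\to0$ R-linearly.*

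*Proof.* All indices below are sufficiently large.

(i) By (5.3), $X_k\le Ck$. Since $v_k\in\Omega$, we have $t_k\ge cE_k^2$. Thus (5.4) gives $\alpha_k\ge cE_k/k$, and (5.2) gives $1/E_{k+1}\ge1/E_k+c/k$. This proves the first bound. Under A2, Lemma 3.4 applies with fixed $L$ and $r$ and gives $\alpha_k\ge c/X_k\ge c/k$. The second bound follows from (5.2).

(ii) Choose $\lambda\in(1/\delta,\Lambda)$ and a corresponding $\varepsilon$ in (5.1). Call $k$ *critical* if $\min\{t_k,|h_k|\}\le\varepsilon E_k$. For such $k$, (3.1) gives
$$D_k\ge\|g_k\|^2-|h_k|t_k\ge\{\lambda-(1+M)\varepsilon\}E_k^2.$$
We take $\varepsilon$ so small that $\delta D_k\ge(1+\kappa)E_k^2$ for all critical $k$, with a constant $\kappa>0$.

We first bound $z_k=\log(E_k/t_k)\ge0$. If $k$ is critical, then
$$0<E_{k+1}^2\le\{1-2(1+\kappa)\alpha_k\}E_k^2,\qquad t_{k+1}^2\ge(1-2\alpha_k)t_k^2.$$
In particular $\alpha_k<1/2$. The quotient of the two factors is at most $1-2\kappa\alpha_k$, so
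$$z_{k+1}\le z_k-\kappa\alpha_k\qquad(k\text{ critical}). \tag{5.6}$$
For every $k$, we have $\alpha_k\le\sigma_{\max}$ and $t_{k+1}\ge(1-\alpha_k)t_k$, so
$$z_{k+1}\le z_k+\alpha_k/(1-\sigma_{\max}). \tag{5.7}$$
A noncritical $k$ satisfies $z_k<\log(1/\varepsilon)$. Therefore (5.6) and (5.7) show that $\{z_k\}$ is bounded. By (5.4), there is $c_1>0$ with
$$\alpha_k\ge c_1/X_k. \tag{5.8}$$

It remains to bound $X_k$. Define
$$P_k=\log X_k+bz_{k+1},\qquad b=\frac{2C_1}{c_1\kappa}.$$
We show that $P_k\le P_{k-1}$ whenever $X_k$ exceeds a suitable constant $\bar X$.

*The critical case:* If $X_k\ge2C_1$, then $X_{k-1}\ge X_k/2$ by (5.3). Hence, by (5.3), (5.8) and (5.6),
$$\log\frac{X_k}{X_{k-1}}\le\frac{2C_1}{X_k}\le b\kappa\alpha_k\le b(z_k-z_{k+1}).$$

*The noncritical case:* Here $|h_k|>\varepsilon E_k$, so (5.2) gives $\rho_k\le\rho$ for a constant $\rho\in(0,1)$. If $X_k\ge C_1/(1-\rho)$, then (5.3) gives $X_k\le\rho X_{k-1}$. By (5.7) and (5.4),
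$$P_k-P_{k-1}\le\log\rho+C/\sqrt{X_k},$$
which is negative for large $X_k$.

Thus $P_k\le\max\{P_{k-1},\ \log\bar X+b\sup_jz_j\}$, and $\{X_k\}$ is bounded. Now (5.8) and (5.2) complete the proof. □

The hypotheses of part (ii) can be guaranteed in advance.

**Corollary 5.4.** *Let $\tilde F$ be continuous on $[0,1]\times\mathbf R^n$ and $C^2$ for $t>0$. Suppose that*
$$\|\nabla_x\tilde F(v)^{-1}\|\le1/\mu,\qquad\|\nabla_t\tilde F(v)\|\le B\qquad\text{on }(0,1]\times\mathbf R^n.$$
*Suppose also that, near $(0,x^*)$ for a solution $x^*$, the first derivatives of $\tilde F$ are bounded and the second derivatives are $O(1/t)$. Then Assumption 5.1 holds for every $x_0$, and $\Lambda\ge\mu^2/(1+B^2)$. If*
$$\delta>\frac12,\qquad\delta\mu^2>\max\Big\{1+B^2,\ \frac1{2(1-\eta)}\Big\}, \tag{5.9}$$
*then $x_k\to x^*$ R-linearly from every $x_0$.*

*For any $\delta>1/2$ and any $\mu$ and $B$, this conclusion holds for the equivalent system $mF(x)=0$ with the smoothing function $m\tilde F(t/m,x)$, provided that $m$ is large enough.*

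*Proof.* By Hadamard's theorem [13, 5.3.10], a $C^1$ map of $\mathbf R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Thus $\tilde F(t,\cdot)$ has a $(1/\mu)$-Lipschitz inverse, and
$$\mu\|x-x^*\|\le\|\tilde F(t,x)\|+Bt\qquad(0\le t\le1).$$
This gives the compactness of $\mathcal L$ and the uniqueness of $x^*$. Together with $\|g\|\ge\mu\|\tilde F\|$, it also gives Assumption 3.1 and C1. On the ball of radius $t/2$ about a point $v$ near $v^*$, the Hessian of $\Psi$ is $O(1+E(v)/t)=O(E(v)/t)$. This is C2.

If $\min\{t,|h|\}\le\varepsilon E$, then $t\le B\|\tilde F\|+\varepsilon E$. Hence $(1-\varepsilon)E\le\sqrt{1+B^2}\,\|\tilde F\|$, which gives the bound on $\Lambda$.

Acceptance of $\alpha=1$ requires $\delta D_k\le E_k^2/2$. Under (5.9), this contradicts (5.5) for large $k$. Theorem 5.3(ii) therefore applies. Finally, rescaling with $m\ge1$ replaces $\mu$ by $m\mu$ and leaves $B$ unchanged. □

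The corollary covers the example in Section 1, with $|x_2|$ smoothed by $(x_2^2+t^2)^{1/2}$. It also covers the absolute value equation $Ax-|x|=b$ when the least singular value of $A$ exceeds $1$, with the same smoothing and $B=\sqrt n$.

**Remark 5.5.** If Step 2 is started at $\alpha=\sigma_{\max}$ instead of $1$, the proofs remain valid and unit steps never occur. Then (5.9) can be replaced by $\delta\mu^2>1+B^2$, for any $\delta\in(0,1)$.

## 6 Counterexamples

In this section $\sigma_{\min}=\sigma_{\max}=\sigma$, so the trial steps are the powers of $\sigma$. In each example, we prescribe the iterates first and then build $\tilde F$ around them. We use two elementary facts.

First, suppose that $h_k=0$ and $t_k^2\le\eta\|g_k\|^2$. Then $\rho_k=\zeta_k=1$, $D_k=\|g_k\|^2$ and $\tilde d_k=\|g_k\|^2q_k$. By (3.2), $q_k$ is characterized by
$$g_k^Tq_k=-1,\qquad q_k-q_{k-1}\parallel g_k. \tag{6.1}$$

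Second, given a disc in $\mathbf R^2$, there is a smooth diffeomorphism that is the identity outside the disc, fixes its center, and has any prescribed product of a rotation and a dilation as its derivative there. It is the time-one flow of a cut-off linear vector field.

We write $\Phi'$ for the Jacobian of a map $\Phi$. We also fix a smooth cutoff $\chi:\mathbf R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1/2,1/2]$.

The first example shows that B3 cannot be deleted.

**Proposition 6.1.** *For every choice of the parameters, there are a $C^1$ map $\tilde F:\mathbf R\times\mathbf R^2\to\mathbf R^2$ and a point $x_0$ such that A1 and A3 hold, (1.1) has a unique solution, and $\{x_k\}$ converges to a point that is not a solution.*

*Proof.* Let $e=(0,1)$, $\xi_k=(k+k_0)^{1/4}$ and $\upsilon_k=1+(-1)^k/\xi_k$. Put $p_{-1}=0$ and
$$p_k=(\xi_k,-\upsilon_k),\qquad a_k=-\frac{p_k-p_{k-1}}{(p_k-p_{k-1})^Tp_k}.$$
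For $k\ge1$, we have $\xi_k-\xi_{k-1}=O(\xi_k^{-3})$ and $|\upsilon_k-\upsilon_{k-1}|\ge1/\xi_k$. Hence $a_k=e+O(1/\xi_k)$. Fix $k_0$ so large that $\delta<\upsilon_k<2$ for all $k$ and $\|a_k-e\|$ is uniformly small for $k\ge1$.

Choose $m$ with $\eta m^2\|a_k\|^2\ge1$ for all $k\ge0$, and set
$$\alpha_k=\sigma^{jk},\qquad \ell_k=m\alpha_k\|a_k\|^2,\qquad x_k=-\sum_{i\ge k}\ell_ip_i.$$
The integer $j$ is taken so large that
$$\sum_{i\ge k}\ell_i\xi_i\le\frac{1+\sigma}{2\sigma}\,\ell_k\xi_k\qquad(k\ge1). \tag{6.2}$$

Let $c_0=(1-\sigma)/2$. There is a $C^1$ function $\omega$ that vanishes on $(-\infty,0]$ and satisfies
$$\omega(s)\ge\frac{2s}{c_0\xi_k}\qquad(s\ge c_0\ell_k\xi_k,\ k\ge1). \tag{6.3}$$
Indeed, $\ell_k\xi_k$ and $1/\xi_k$ decrease to zero, so we may take $\omega'$ continuous and nondecreasing with $\omega'(c_0\ell_k\xi_k/2)=4/(c_0\xi_k)$.

For $y=(y_1,y_2)$, define
$$f(y)=f_*+m\{y_2+\omega(y_1)\},\qquad G(t,y)=\big(y_1,\ \phi(2f(y)-y_1^2-t^2)\big),$$
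where $\phi(s)=(1+s)/2$ for $s\le1$ and $\phi(s)=\sqrt s$ for $s\ge1$. Then $(t^2+\|G\|^2)/2\ge f$ everywhere. For large $f_*$, equality holds near $[0,1]\times\{x_k\}$ for every $k$.

Choose disjoint discs of radii $\varrho_k$ about the points $x_k$, inside the half-plane $y_1<0$. On the $k$th disc, $k\ge1$, put
$$\Phi(y)=y+\chi(\|y-x_k\|/\varrho_k)\,\{(a_k-e)^T(y-x_k)\}\,e.$$
On the disc about $x_0$, use the second fact to obtain $\Phi'(x_0)^Te=a_0$. Elsewhere let $\Phi$ be the identity. Since $a_k\to e$, the map $\Phi$ is a $C^1$ diffeomorphism, and $\Phi'(x_k)^Te=a_k$ for all $k$.

Set $\tilde F(t,x)=G(t,\Phi(x))$. The triangular form of $G$ gives A1, uniformly in $t\in[0,1]$, as well as A3 and unique solvability.

At $x_k$, we have $h_k=0$ and $g_k=ma_k$. By (6.1) and induction, $q_k=p_k/m$ and $\alpha_k\tilde d_k=\ell_kp_k$. The step $\alpha_k$ satisfies (2.2), because it lowers $\Psi$ by $m\ell_k\upsilon_k>\delta\alpha_kD_k$.

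A larger trial step $b\alpha_k$ has $k\ge1$ and $b\ge1/\sigma$. By (6.2), it leads to a point $y$ with $y_1\ge c_0b\ell_k\xi_k$. There $\Phi(y)=y$, and (6.3) gives $f(y)-f(x_k)\ge mb\ell_k(2-\upsilon_k)>0$. So this step is rejected.

Hence the algorithm generates the prescribed points. They converge to $0$, and $F(0)\ne0$. □

The second example shows that the threshold in Theorem 5.3(ii) is exact, even under the assumptions of [12]. It makes the iterates spiral around the solution, in the spirit of the jamming described by Powell [14].

**Proposition 6.2.** *Let $\delta,\sigma,\eta,\bar\gamma\in(0,1)$ and $0<\lambda\le1/\delta$. For all sufficiently small $\bar t$, there are a problem with $n=2$ and a point $x_0$ such that A1–A3 and Assumption 5.1 hold, $\Lambda=\lambda$, and*
$$\alpha_k<1,\qquad\|F(x_k)\|\ge ck^{-C}\qquad(k\ge1).$$

*Proof.* In the first three parts, constants depend only on $\delta,\sigma,\lambda$, and $\asymp$ means equality up to such constants.

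*Scalar sequences.* Let $A=\sigma(1-\delta)$, $a_0=A_0=0$ and $r_0=1$, and let $Q_0$ be large. Given $Q_{k-1}$, let $\alpha_k$ be the largest power of $\sigma$ such that $A_k:=\lambda\alpha_kQ_{k-1}^2\le A$, and put $a_k=\lambda\alpha_k$. Define $r_{k+1}>0$ and small angles by
$$r_{k+1}^2=(1-2\delta a_k)r_k^2,\qquad\sin\epsilon_k=\frac1{Q_k},$$
$$\sin\psi_k=\frac{a_kQ_k}2+\frac\delta{Q_k},\qquad\sin\psi_k'=\frac{r_k}{r_{k+1}}\Big(\frac{a_kQ_k}2-\frac\delta{Q_k}\Big).$$
For $k\ge1$, the number $Q_k$ is to solve
$$Q_k^2-1=(1-2\delta a_{k-1})Q_{k-1}^2\cos^2(\psi'_{k-1}+\psi_k-\epsilon_k). \tag{6.4}$$

We show by induction that there is a solution with $|Q_k^2-Q_{k-1}^2|\le3$. In this range, with $\bar A=(A_{k-1}+A_k)/2$,
$$Q_{k-1}(\psi'_{k-1}+\psi_k-\epsilon_k)=\bar A-1+O(Q_{k-1}^{-2}).$$
Thus (6.4) reads
$$Q_k^2-Q_{k-1}^2=2\bar A-\bar A^2-2\delta A_{k-1}+O(Q_{k-1}^{-2}).$$
The main term lies in $(-2,1)$, so the intermediate value theorem provides $Q_k$. For $k\ge2$, we have $A_{k-1}>\sigma A$, and hence
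$$(Q_k^2-A_k)-(Q_{k-1}^2-A_{k-1})=2(1-\delta)A_{k-1}-\bar A^2+O(Q_{k-1}^{-2})\ge A^2/2.$$
So $Q_k$ stays large and the induction continues. We obtain
$$Q_k^2\asymp Q_0^2+k,\qquad\alpha_k\asymp Q_k^{-2},\qquad ck^{-C}\le r_k\to0\qquad(k\ge1). \tag{6.5}$$

*The orbit.* The *elevation* of a vector at a point $x\ne0$ is its angle from the counterclockwise tangent, measured towards the outward normal. Let $x_1=(1,0)$, and let $p_0$ have length $Q_0/\lambda$ and elevation $\psi_0'$ at $x_1$. For $k\ge1$, let $p_k$ have length $Q_k/(\lambda r_k)$ and elevation $-\psi_k$ at $x_k$, and put
$$x_{k+1}=x_k+\alpha_k\lambda^2r_k^2p_k.$$
This step has length $\ell_k=a_kQ_kr_k\asymp r_k/Q_k$. By the definitions of the angles, $\|x_{k+1}\|=r_{k+1}$, and $p_k$ has elevation $\psi_k'$ at $x_{k+1}$.

Let $g_k$ be the vector $\lambda x_k$ rotated so that its elevation increases by $\omega_k=\epsilon_k-\psi_k=O(1/Q_k)$. Then $g_k^Tp_k=-1$. Equation (6.4) says that $p_k$ and $p_{k-1}$ have equal components orthogonal to $g_k$.

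Finally, put $g_0=-p_0/\|p_0\|^2$, $x_0=x_1+g_0$, $\alpha_0=1$ and $\ell_0=\|g_0\|=\lambda/Q_0$. Since $x_1^Tp_0=-\delta/\lambda$,
$$\|x_0\|^2=1+(1+2\delta/\lambda)\|g_0\|^2. \tag{6.6}$$
Thus (6.1) holds with $q_k=p_k$ for all $k\ge0$.

*Separation.* The direction turns by $\psi'_{l-1}+\psi_l=O(1/Q_l)$ at $x_l$. By (6.5), there is a small $\kappa>0$ such that the following hold for $0\le i<k$ when $Q_0$ is large.

- (a) If $k-i\le\kappa Q_i$, then $p_i,\dots,p_{k-1}$ make acute angles with $p_i$. Hence $\|x_k-x_i\|\ge\ell_i$, and also $\ell_k\asymp\ell_i$.
- (b) If $k-i>\kappa Q_i$, then at least $\kappa Q_i/2$ of the intervening steps have $a_l\ge c/Q_i^2$. Hence $r_k\le r_i-c\ell_i$, and also $\ell_k\le C\ell_i$.

For small $b>0$, the discs $U_i$ of radius $b\ell_i$ about $x_i$ are therefore disjoint. In case (b), $U_i$ lies outside the circle of radius $r_k$ about the origin. We shrink $U_0$ so that it lies outside the unit circle.

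On $U_i$, $i\ge1$, let $\Phi$ rotate $y$ about $x_i$ by the angle $\pm\omega_i\chi(\|y-x_i\|/(b\ell_i))$. The sign is chosen so that $\Phi'(x_i)^T\lambda x_i=g_i$. On $U_0$, obtain the same relation from the second fact. Elsewhere let $\Phi$ be the identity. For $y\in U_i$ with $i\ge1$,
$$\big|\,\|\Phi(y)\|^2-\|y\|^2\big|\le Cr_ib\ell_i/Q_i\le Cb\ell_i^2. \tag{6.7}$$
The map $\Phi$ is a $C^1$ diffeomorphism, smooth away from $0$, with $\Phi'(0)=I$. Its second derivatives are $O(1/\|y\|)$, with a constant depending on $b$ and $Q_0$.

*The smoothing function.* Put $s=\lambda\|y\|^2/(4t^2)$ and $\vartheta(s)=\{1-(1-s)_+^3\}/s$. The function $\vartheta$ is $C^2$ and decreases from $3$ to $0$. Define
$$G(t,y)=\sqrt{\lambda(1-\vartheta(s)/4)}\;y,\qquad G(0,y)=\sqrt\lambda\,y,\qquad\tilde F(t,x)=G(t,\Phi(x)).$$
The map $G$ is positively homogeneous and $C^2$ away from the origin. The singular values of $\nabla_yG$ are at least $\sqrt\lambda/2$. Its merit function satisfies
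$$\Psi_G=\tfrac12\{\lambda\|y\|^2+t^2(1-s)_+^3\},\qquad\nabla_t\Psi_G=t(1-s)_+^2(1+2s).$$

Since $\|\nabla_y\Psi_G\|\le C\|y\|$, the bound on the second derivatives of $\Phi$ shows that $\nabla\Psi$ is globally Lipschitz. Thus A1–A3 and Assumption 5.1 hold, with $x^*=0$. The quantity $\min\{t,|\nabla_t\Psi_G|\}$ vanishes exactly where $t=0$ or $s\ge1$, and there $\|\nabla_y\Psi_G\|^2=2\lambda\Psi_G$. Homogeneity and $\Phi'(0)=I$ give $\Lambda=\lambda$.

*Verification.* Let $t_k$ be generated along the prescribed points and steps. For $k\ge1$, as long as $s\ge1$ at $v_k$,
$$t_{k+1}\le(1-\alpha_k)t_k+\bar t\lambda\alpha_kr_k^2.$$
Since $\delta\lambda\le1$, we also have $r_{k+1}\ge r_k\sqrt{1-2\alpha_k}\ge r_k(1-\alpha_k)(1-2\alpha_k^2)$. Hence
$$t_{k+1}/r_{k+1}\le(1+C\alpha_k^2)(t_k/r_k+C\bar t\alpha_kr_k).$$
Now $\sum\alpha_k^2<\infty$ and $\sum_{k\ge1}\alpha_kr_k\le C\sum(r_k-r_{k+1})\le C$. By induction, $t_k\le C\bar tr_k$.

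For small $\bar t$, we therefore have $s>1$ and $t_k^2\le\eta\|g_k\|^2$ at every $v_k$. So $h_k=0$, the gradient in $x$ is the prescribed $g_k$, and $q_k=p_k$ by (6.1). The step $\alpha_0=1$ is accepted by (6.6). For $k\ge1$, the step $\alpha_k$ satisfies (2.2) with equality.

A larger trial step $j\alpha_k$, where $j\ge1/\sigma$, leads to a point $y$ with
$$\|y\|^2=(1-2\delta ja_k)r_k^2+j(j-1)\ell_k^2.$$
Since $\Psi\ge\lambda\|\Phi\|^2/2$, acceptance would require $\|\Phi(y)\|^2\le(1-2\delta ja_k)r_k^2$. This fails if $y$ lies in none of the discs. It also fails if $y\in U_i$ with $i=0$ or $k-i>\kappa Q_i$, because then $\|\Phi(y)\|>r_k$. For every other $i$, we have $\ell_i\le C\ell_k$, and it fails by (6.7) if $b$ is small.

Thus the algorithm generates the prescribed points. Since $\|F(x_k)\|=\sqrt\lambda\,r_k$ for $k\ge1$, the conclusion follows from (6.5). □

The last example concerns the unit step. Such a step reduces $t$ to the order of $E^2$, and many iterations may be needed to recover from it.

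**Proposition 6.3.** *Let $\delta<1/2$, $\sigma,\eta,\bar\gamma\in(0,1)$ and $\mu>0$. For all sufficiently small $\bar t$, there are a problem with $n=1$ and a point $x_0$ such that the hypotheses of Corollary 5.4 other than (5.9) hold with this $\mu$ and $B=1$, but $|F(x_k)|\ge ck^{-2}$ for infinitely many $k$.*

*Proof.* Choose $\bar b>1$ with $1<2(1-\delta\bar b)<1/\sigma$. Choose $m\ge\max\{2,2\mu\}$ such that $\bar\alpha=1/(m^2\bar b)$ is a power of $\sigma$, and $\epsilon>0$ with $m^6\epsilon^2<1-2\delta$.

Let $\xi$ be smooth and supported in $[-1,1]$, with $\xi(0)=0$, $\xi'(0)=1$ and $\xi'\ge-\delta/4$. We take $\tilde F=m(x+u)$, where
$$u(t,x)=\sum_{k:\,x_k>0}(b_k-1)\,\beta t_k\,\xi\Big(\frac{x-x_k}{\beta t_k}\Big)\chi\Big(\frac t{t_k}-1\Big).$$
Here $\beta>0$ is small, and the numbers $b_k\in[1,2/\delta]$ are chosen below. The summands will have disjoint supports in $x>0$, and $t_k\to0$. Hence
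$$u_x\ge-1/2,\qquad|u|\le C\beta t,\qquad|u_t|\le C\beta,$$
the derivative $u_x$ is bounded, and the second derivatives of $u$ are $O(1/t)$. This gives the required hypotheses for small $\beta$, with $F(x)=mx$.

Put $b_k=1$ when $x_k<0$. At each iterate, $u=0$, $h_k=t_k$, $\zeta_k=1$ and $\tilde d_k=-m^2b_kx_k$. Drop the index $k$, and ignore $u$ at the trial point for the moment. Then the left side of (2.2) minus the right side equals
$$\tfrac12\alpha(\alpha-\alpha^*)(\tau^2+m^6b^2x^2),\qquad\alpha^*=\frac{2(1-\delta)t\tau+2m^4b(1-\delta b)x^2}{\tau^2+m^6b^2x^2}. \tag{6.8}$$

Start from $x_0=-\epsilon\bar t$ and repeat the following cycle.

1. At a point $(t,-\epsilon t)$ with small $t$, we have $\alpha^*>1$. Take the unit step. It leads to $\hat x=\epsilon(m^2-1)t$, with a new smoothing parameter at most $C\hat x^2$.
2. Let $\hat\alpha$ be the largest power of $\sigma$ not exceeding $\sqrt{\hat x}$. While $x_k>\hat x/2$, choose $b_k$ so that $\alpha^*=\hat\alpha$, and take this step. This is possible because $\alpha^*>\hat\alpha$ at $b=1$ and $\alpha^*<0$ at $b=2/\delta$. These steps have length of order $\hat x^{3/2}$.
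3. At the first $x_k\le\hat x/2$, take the step $\bar\alpha$, with $b_k=\bar b(1+\epsilon t_{k+1}/x_k)$. Then $x_{k+1}=-\epsilon t_{k+1}$. Since $b_k=\bar b+O(\hat x)$, the ratio $\alpha^*/\bar\alpha$ is close to $2(1-\delta\bar b)\in(1,1/\sigma)$.

Within a cycle, the positive iterates are at least $c\hat x^{3/2}$ apart, while $t_k\le C\hat x^2$. The next value of $\hat x$ is $O(\hat x^2)$. So the supports are disjoint if $\bar t$ is small.

Each prescribed step ends at a point where $u=0$, and therefore satisfies (2.2). For every larger trial step in stages 2 and 3, the quantity (6.8) is at least $c\hat x^3$, while $u$ changes $\Psi$ by at most $C\beta\hat x^3$. These constants are independent of $\beta$ and $\bar t$, so the larger steps are rejected for small $\beta$.

At stage 3, we have $k\ge c\hat x^{-1/2}$ and $x_k\ge\hat x/4$. Hence $x_k\ge ck^{-2}$. □

## 7 Conclusion

We have shown that the SSFR method converges globally under Assumption 3.1, which is weaker than the assumptions of [12] and admits nondifferentiable merit functions at $t=0$. Under Assumption 5.1, the method has a rate for every choice of parameters. It converges linearly when $\delta\Lambda>1$ and unit steps are eventually rejected, and neither of these two conditions can be removed.

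We do not know whether the Hölder exponent $1/2$ or the general bound $O(1/\log k)$ is optimal. The borderline value $\delta=1/2$ in Corollary 5.4 also remains open. The experiments in [12] use $\delta=0.001$ without rescaling, so Corollary 5.4 does not explain the rates observed there. Choosing the scale adaptively is a natural subject for further work.
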